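\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Curvature-based Clustering on Linked Cliques: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature-based clustering evolves the edge weights of a graph under a discrete Ricci flow and then removes the heaviest edges. Tian, Lubberts and Weber proved that this procedure succeeds on a family of linked cliques: the bridges between the cliques outweigh all other edges at every positive time, and the weights of edges not adjacent to a bridge tend to zero. Their proof computes the flow exactly, by solving optimal transport problems in several regimes. In this paper, we prove the full theorem without solving any transport problem. Three short estimates show that an explicit cut-off, read off from the current weights, separates the bridges from all other edges after the next step. The same estimates also apply to lazy neighborhood measures, smaller step sizes and renormalized weights.
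\end{abstract}

\tableofcontents

\section{Introduction}

Many networks consist of densely connected groups of nodes with few links between them, and \emph{community detection} is the task of finding these groups. One approach is geometric. An edge inside a community tends to have high Ricci curvature in the sense of \citet{Ol}, while an edge between two communities, called a \emph{bridge}, tends to have low curvature \citep{ni,sia}. A discrete Ricci flow turns this difference into a difference in edge weights, so that the bridges can be removed by thresholding.

Guarantees for this procedure are difficult to obtain, because each step of the flow involves one optimal transport problem per edge. \citet{ni} gave a guarantee for cliques linked by bridges, with uniform measures on node neighborhoods. \citet{tlw} treated measures that depend exponentially on the weights, which makes the flow nonlinear. Their theorem is the theoretical basis of both their single-membership and their mixed-membership algorithm. Its proof follows the optimal transport plans through several regimes and fills a multi-page appendix.

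In this paper, we show that the optimal plans are not needed. Write $w_1$ for the weight of a bridge, $w_2$ for the weight of a clique edge adjacent to a bridge, and $w_3$ for the weight of any other clique edge. If $w_1$ is at least as large as the other two, then the weights $w_i'$ after one step satisfy
\begin{equation}\label{eq:idea}
  w_1' \;>\; w_2+\tfrac12 w_1 \;>\; \max\{w_2',w_3'\}
  \qquad\text{and}\qquad w_3'<\tfrac12 w_3 .
\end{equation}
The theorem follows by iteration. The cut-off $w_2+\frac12w_1$ is the distance from the midpoint of a bridge to the interior of the two cliques that it joins.

\subsection{Overview and Summary of Contributions}
This paper contains the following:
\begin{enumerate}
  \item We give a short proof of the guarantee of \citet{tlw}, over its whole parameter range and with an explicit cut-off (sec.~\ref{sec:single}). The only external result that we use is Kantorovich duality (sec.~\ref{sec:curv}).
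  \item We deduce the mixed-membership guarantee (sec.~\ref{sec:mixed}), and we extend the separation of bridges to other neighborhood measures, other step sizes and renormalized weights (sec.~\ref{sec:variants}).
  \item We identify which parts of the original argument are kept and which become unnecessary (sec.~\ref{sec:comparison}).
\end{enumerate}

\section{Clustering via Ricci Flow}\label{sec:flow}

Let $G=(V,E)$ be a finite connected graph with positive edge weights $w(u,v)$, and let $d$ be the weighted shortest-path distance. We write $u\sim v$ for adjacent nodes. Starting from $w^0\equiv1$, the \emph{discrete Ricci flow} updates all edges simultaneously by
\begin{equation}\label{eq:flow}
  w^{t+1}(u,v)=\bigl(1-\kappa^t(u,v)\bigr)\,w^t(u,v),
\end{equation}
where $\kappa^t$ is Ollivier's Ricci curvature for the weights $w^t$ (sec.~\ref{sec:curv}). To cluster the nodes, one stops the flow, deletes the edges whose weight exceeds a cut-off, and returns the connected components. For overlapping communities, \citet{tlw} apply the same procedure to the \emph{line graph}, whose nodes are the edges of $G$, two of them being adjacent when they share an endpoint.

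\section{Related Work}\label{sec:related}

\paragraph{Ricci flow on linked cliques.}
The model graphs are due to \citet{ni}, who computed the flow explicitly for uniform measures. The theorem proved here is Theorem~6.3 of \citet{tlw}. Our numbering and our description of its proof refer to the arXiv version of July 2023. \citet{qin} adapted the result of \citet{ni} to the normalized flow. For the lazy measure with $\alpha=1/2$ and $p=2$ (in the notation of sec.~\ref{sec:variants}), they also showed that the order $w_1\ge w_2\ge w_3$ is preserved and that $w_3/w_1$ decays geometrically. \citet{hacquard} studied a hypergraph analogue. These other results concern different measures or flows and do not contain Theorem~\ref{thm:main}.

\paragraph{Curvature bounds.}
Estimating curvature with test functions and non-optimal transport is standard; see, e.g., \citet{jost}. \citet{rengaswami} use a single test function to bound the curvature of edges between communities in unweighted graphs. Our upper bounds come from the classical comparison of the Wasserstein distance with a weighted total variation norm \citep[Thm.~6.15]{villani}.

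\paragraph{Flows on general graphs.}
\citet{bai} study existence and uniqueness for a continuous-time flow, and \citet{li} prove convergence of a discrete-time flow with surgery. \citet{kotharkar} analyzes curvature reweighting in stochastic block models, with transport costs taken in the unweighted metric.

\section{Discrete Graph Curvature}\label{sec:curv}

\subsection{Formal Definition}
Each node $u$ carries the probability measure on its neighbors given by
\begin{equation}\label{eq:measure}
  m_u(v)=\frac{e^{-w(u,v)}}{\sum_{v'\sim u}e^{-w(u,v')}}\qquad(v\sim u).
\end{equation}
\emph{Ollivier's Ricci curvature} of an edge $\{u,v\}$ is
\[
  \kappa(u,v)=1-\frac{W_1(m_u,m_v)}{d(u,v)},
\]
where $W_1$ is the Wasserstein-1 distance for the metric $d$. The flow \eqref{eq:flow} thus multiplies the weight of $\{u,v\}$ by $W_1(m_u,m_v)/d(u,v)$. This factor is positive, since $m_u(u)=0<m_v(u)$, so the flow is defined for all $t$.

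\subsection{Bounds on the Wasserstein Distance}
Write $m(h)=\sum_v m(v)h(v)$. Kantorovich duality \citep[Rem.~6.5]{villani} states that any two probability measures $m,m'$ on $V$ satisfy
\begin{equation}\label{eq:dual}
  W_1(m,m')=\max\bigl\{m(h)-m'(h):\ h\colon V\to\mathbb{R}\text{ is 1-Lipschitz for }d\bigr\}.
\end{equation}
A function is 1-Lipschitz as soon as its change across each edge is at most the weight of that edge. Given a \emph{base point} $o\in V$, we may subtract a constant from $h$ so that $h(o)=0$. Then $|h(v)|\le d(v,o)$, and so
\begin{equation}\label{eq:base}
  W_1(m,m')\le\sum_{v\in V} d(v,o)\,\bigl|m(v)-m'(v)\bigr| .
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Single-Membership Case}\label{sec:single}

\begin{defn}
Let $a>b\ge2$ be integers. To form $G_{a,b}$, take $b$ disjoint copies of $K_{a+1}$, called \emph{blocks}. Choose one \emph{bridge node} in each block, and join every two bridge nodes by an edge. The other $a$ nodes of each block are its \emph{internal nodes}.
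\end{defn}

\noindent An edge of $G_{a,b}$ joins
\begin{enumerate}
  \item[(1)] two bridge nodes (these edges are the bridges),
  \item[(2)] a bridge node and an internal node, or
  \item[(3)] two internal nodes.
\end{enumerate}
The automorphisms of $G_{a,b}$ act transitively on the edges of each type and commute with the flow. Hence all edges of type $(i)$ have the same weight $w_i^t$ at time $t$.

\begin{theorem}[\citealp{tlw}]\label{thm:main}
Let $a>b\geq2$, and run the flow \eqref{eq:flow} on $G_{a,b}$ from unit weights.
\begin{enumerate}
  \item We have $w_3^t\to0$ as $t\to\infty$. More precisely, $w_3^t\le(a-1)^{-t}$.
  \item We have $w_1^t>w_2^t$ and $w_1^t>w_3^t$ for all $t\ge1$. More precisely, the cut-off $\theta_t=w_2^t+\frac12w_1^t$ satisfies
  \[
    w_1^{t+1}>\theta_t>\max\{w_2^{t+1},w_3^{t+1}\}\qquad\text{for all }t\ge0 .
  \]
\end{enumerate}
\end{theorem}

We first describe a single step. Give the edges of type $(i)$ a weight $w_i>0$. Let $y,z$ be distinct bridge nodes, and let $x,x'$ be distinct internal nodes in the block of $y$. Every path from $y$ to $z$ contains a bridge, and every path from $x$ to $y$ contains an edge of type (2), so
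\begin{equation}\label{eq:dist}
  d(y,z)=w_1,\qquad d(x,y)=w_2 .
\end{equation}
The measure $m_y$ puts a mass $s>0$ on each internal node of its block and a mass $q>0$ on each other bridge node. The measure $m_x$ puts a mass $r>0$ on each other internal node of its block, and the remaining positive mass on $y$. Thus
\begin{equation}\label{eq:masses}
  as+(b-1)q=1,\qquad (a-1)r<1 .
\end{equation}

\begin{lem}[One step]\label{lem:step}
Suppose that $w_1\ge w_2$, and let $\theta=w_2+\frac12w_1$. Then
\[
  W_1(m_y,m_z)>\theta,\qquad W_1(m_x,m_y)<\theta,\qquad W_1(m_x,m_{x'})<\frac{d(x,x')}{a-1}.
\]
\end{lem}

\begin{proof}
Since $w_1\ge w_2$, we have $q\le s$, and hence $(b+1)q\le as$. Eq.~\eqref{eq:masses} then gives $1\le 2as-2q$. Therefore
\begin{equation}\label{eq:half}
  as-q\ge\tfrac12\qquad\text{and}\qquad (b-1)q=1-as<\tfrac12 .
\end{equation}

\emph{Type (1).} Let $h$ equal $\frac12w_1$ at $y$ and $\theta$ at the internal nodes of its block. Give $h$ the opposite values on the block of $z$, and set $h=0$ elsewhere. Across edges of types (1), (2), (3), the function $h$ changes by at most $w_1$, $w_2$, $0$, respectively, so it is 1-Lipschitz. Since $m_z(h)=-m_y(h)$, Eqs.~\eqref{eq:dual} and \eqref{eq:half} give
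\begin{equation}\label{eq:bridge}
  W_1(m_y,m_z)\ge m_y(h)-m_z(h)=2\bigl(as\,\theta-q\cdot\tfrac12w_1\bigr)>2(as-q)\,\theta\ge\theta .
\end{equation}

\emph{Type (2).} Away from $y$, the measures $m_x$ and $m_y$ differ by $s$ at $x$, by $|r-s|$ at the other $a-1$ internal nodes of the block, and by $q$ at the other $b-1$ bridge nodes. Eq.~\eqref{eq:base} with base point $y$ gives
\[
  W_1(m_x,m_y)\le\bigl(s+(a-1)|r-s|\bigr)\,w_2+(b-1)q\,w_1 .
\]
The coefficient of $w_2$ equals $as-(a-1)r$ or $(a-1)r-(a-2)s$, so it is less than $1$ by Eq.~\eqref{eq:masses}. The coefficient of $w_1$ is less than $\frac12$ by Eq.~\eqref{eq:half}. Hence $W_1(m_x,m_y)<\theta$.

\emph{Type (3).} The measures $m_x$ and $m_{x'}$ differ only at $x$ and $x'$, by $r$ at each. Eq.~\eqref{eq:base} with base point $x$ gives $W_1(m_x,m_{x'})\le r\,d(x,x')$, and $r<1/(a-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
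Suppose that $w_1^t\ge\max\{w_2^t,w_3^t\}$, as is the case for $t=0$. The flow multiplies each weight by $W_1/d$, so Lemma~\ref{lem:step}, Eq.~\eqref{eq:dist} and $a\ge3$ give
\[
  w_1^{t+1}>\theta_t>w_2^{t+1},\qquad
  w_3^{t+1}<\frac{w_3^t}{a-1}\le\frac{w_1^t}{2}<\theta_t .
\]
In particular, the supposition holds at time $t+1$. By induction, these inequalities hold for all $t\geq 0$, and both statements follow.
\end{proof}

\subsection{Mixed-Membership Case}\label{sec:mixed}

The mixed-membership model $L_{a,b}$ of \citet{tlw} is the tree whose center has $b$ neighbors, each of which carries $a$ leaves. Its communities are the $b$ stars around these neighbors, and they overlap in the center. In the line graph, the $a+1$ edges of each star form a clique, and the $b$ edges at the center are pairwise adjacent. As those authors observe, the line graph is therefore $G_{a,b}$. By Theorem~\ref{thm:main}, cutting it at $\theta_{t-1}$ after any number $t\ge1$ of steps returns exactly the edge sets of the $b$ communities.

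\subsection{Variants of the Flow}\label{sec:variants}

Implementations allow a laziness $\alpha\in[0,1)$, an exponent $p\ge0$, a step size $\nu\in(0,1]$, and a rescaling after each step \citep{ni,tlw}. Let $m_u$ now be proportional to $\exp(-d(u,v)^p)$ on the neighbors $v$ of $u$, and compute $\kappa$ from the measures $m_u^\alpha=\alpha\delta_u+(1-\alpha)m_u$. For arbitrary constants $c_t>0$, consider
\begin{equation}\label{eq:general}
  w^{t+1}(u,v)=c_t\bigl(1-\nu\kappa^t(u,v)\bigr)\,d^t(u,v),\qquad w^0\equiv1 ,
\end{equation}
where $d^t$ is the path distance for $w^t$. If a weight becomes zero, the curvature is undefined and the flow stops. This cannot happen if $\nu<1$, nor if $\alpha=0$ or $\alpha\ge\frac12$, since in the latter two cases $m_u^\alpha(u)\neq m_v^\alpha(u)$ on every edge.

\begin{theorem}\label{thm:general}
Let $a>b\ge2$ and $\lambda=\nu(1-\alpha)$. Under the flow \eqref{eq:general} on $G_{a,b}$,
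\[
  w_1^t>w_2^t\qquad\text{and}\qquad w_1^t>\bigl(1+\tfrac12\lambda t\bigr)\,w_3^t
\]
at every time $t\ge1$ that the flow reaches. In particular, if the $c_t$ keep the mean weight equal to one, then $w_3^t<|E|/(1+\frac12\lambda t)$.
\end{theorem}

The idea is that laziness and a smaller step only average each estimate of Lemma~\ref{lem:step} with the old weight. The details are in Appendix~\ref{apx:general}.

\begin{rmk}
Theorem~\ref{thm:general} holds for all $\alpha,p,\nu$ at once, but it does not contain the results of \citet{ni} and \citet{qin}. Those concern particular measures, draw finer conclusions for them, and also allow the number of blocks to equal $a$.
\end{rmk}

\section{Comparison of Proofs}\label{sec:comparison}

\citet[App.~A.3]{tlw} determine all three Wasserstein distances exactly, treating the first step separately from the later ones. For edges of type (2), the optimal plan depends on whether $b=2$ in the first step, and on the signs of two auxiliary quantities afterwards. In total, their proof constructs nine transport plans and seven dual certificates. It then compares the resulting formulas regime by regime, with the help of the further inequality $w_3<2w_2$.

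Two of our ingredients come from that proof. The estimate for type (3) is theirs. Our function $h$ is their certificate for bridges, shifted by a constant and changed at nodes where the two measures agree.

The simplification comes from the cut-off $\theta$ and from the treatment of type (2). Eq.~\eqref{eq:base} amounts to sending all surplus mass through the bridge node. This is wasteful, but its cost does not involve $w_3$ and stays below $\theta$ in every regime. Comparing each edge type with $\theta$ then replaces the comparisons between types. The proof of Theorem~\ref{thm:main} uses one test function and Eq.~\eqref{eq:base} twice. It needs no optimality argument, no separate first step and no inequality between $w_2$ and $w_3$. In exchange, it does not produce the exact recursion for the weights, which is not part of the theorem.

\section{Discussion}

We have shown that the guarantee for $G_{a,b}$ follows from the one-step estimate \eqref{eq:idea}. The exponential form of the measures plays almost no role: what matters is that a heavier edge never receives more mass than a lighter one. The hypothesis $a>b\geq2$ enters through two numerical facts, $as-q\ge\frac12$ and $r<\frac12$.

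The argument does use the symmetry of $G_{a,b}$, which reduces the flow to three numbers. With blocks of unequal sizes, the bridges acquire different weights, and a long bridge can lengthen the edges of type (2) next to it. It would be interesting to know whether a cut-off like $\theta$ survives in that setting.

\appendix
\section{Proof of Theorem~\ref{thm:general}}\label{apx:general}

Eq.~\eqref{eq:general} reads
\[
  w^{t+1}(u,v)=c_t\bigl[(1-\nu)\,d^t(u,v)+\nu\,W_1(m_u^\alpha,m_v^\alpha)\bigr].
\]
The right-hand side is defined for all pairs of nodes and satisfies the triangle inequality. Hence every edge is a shortest path at time $t+1$, as it is at time $0$. So $d=w$ on edges at all times, and in particular $w_3\le2w_2$.

The proof of Lemma~\ref{lem:step} uses Eq.~\eqref{eq:measure} only through the fact that $e^{-w}$ is a positive, non-increasing function of $w$. It therefore applies to $\exp(-w^p)$ as well. For every function $f$,
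\[
  m_u^\alpha(f)-m_v^\alpha(f)=\alpha\bigl(f(u)-f(v)\bigr)+(1-\alpha)\bigl(m_u(f)-m_v(f)\bigr).
\]
Maximizing over 1-Lipschitz $f$ gives $W_1(m_u^\alpha,m_v^\alpha)\le\alpha\,d(u,v)+(1-\alpha)W_1(m_u,m_v)$. If $w_1\ge w_2$, then taking $f=h$ and using $h(y)-h(z)=w_1$ and Eq.~\eqref{eq:bridge} gives $W_1(m_y^\alpha,m_z^\alpha)>\alpha w_1+(1-\alpha)\theta$.

Now suppose that the weights at time $t$ are positive and satisfy $w_1\ge w_2$ and $w_1\ge Kw_3$, where $K=1+\frac12\lambda t$. This is true for $t=0$. By the two bounds just proved and Lemma~\ref{lem:step}, the numbers $w_i'=w_i^{t+1}/c_t$ satisfy
\[
  w_1'>(1-\lambda)w_1+\lambda\theta,\qquad
  w_2'<(1-\lambda)w_2+\lambda\theta,\qquad
  w_3'<\bigl(1-\tfrac\lambda2\bigr)w_3 .
\]
The first two inequalities give $w_1'>w_2'$. The first and third, together with $w_2\ge\frac12w_3$, give
\[
  w_1'>\bigl(1-\tfrac\lambda2\bigr)w_1+\lambda w_2
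  \ge\Bigl[\bigl(1-\tfrac\lambda2\bigr)K+\tfrac\lambda2\Bigr]w_3
  \ge\bigl(K+\tfrac\lambda2\bigr)\bigl(1-\tfrac\lambda2\bigr)w_3
  >\bigl(K+\tfrac\lambda2\bigr)w_3' .
\]
Both conclusions survive multiplication by $c_t$, which completes the induction. Finally, if the mean weight is one, then $w_1^t\le|E|$, and the last claim follows. \hfill$\square$

\end{document}
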